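# THE PARALLEL SUBGRADIENT EXTRAGRADIENT METHOD WITHOUT A COMMON SOLUTION: STEP SIZE THRESHOLDS AND UNIVERSAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial parallel subgradient extragradient method for $\eta$-strongly monotone, $L$-Lipschitz variational inequalities ($\eta<L$) that need not have a common solution. Let $\lambda$ be the initial step size and $\mu$ the parameter of the self-adaptive rule, with $\lambda\eta<\mu$. Without constraints, we find the exact threshold for $\lambda$ below which convergence is guaranteed. For $\lambda>\eta/L^2$, some pair of operators in the plane has a nonconvergent orbit for every admissible choice of inertia and relaxation. With a half-plane constraint there is no threshold, even for gradients of quadratic functions. We then consider all deterministic, memoryless rules that combine finitely many operator values, with coefficients depending only on their inner products. We assume that the rule is quasi-nonexpansive, with the correct fixed points, on solvable monotone $1$-Lipschitz equations in an infinite-dimensional Hilbert space. Averaging such a rule over two strongly monotone operators can produce, on a finite-dimensional ball, any small Lipschitz perturbation of the identity that fixes the center. Thus none of these rules can replace the resolvent in a parallel scheme.

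**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15.

**Keywords:** Subgradient extragradient algorithm, inconsistent variational inequalities, parallel method, resolvent.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subseteq H$ be nonempty, closed and convex. Given $A:H\to H$, we write $\mathrm{VI}(C,A)$ for the set of points $x\in C$ satisfying
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.$$
A mapping $T$ with a fixed point is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for every $x$ and every $p\in\mathrm{Fix}(T)$.

The extragradient method of Korpelevich [9] solves monotone Lipschitz variational inequalities with two projections onto $C$ per step. In 2011, Censor, Gibali and Reich [4] showed that the second projection can be taken onto a half-space. Their step sends $w$ to $z$, where
$$\begin{cases}y=P_C(w-\lambda Aw),\\ Q=\{x\in H:\langle w-\lambda Aw-y,x-y\rangle\le0\},\\ z=P_Q(w-\lambda Ay).\end{cases}\tag{1.1}$$

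In 2020, Suantai et al. [17] used such steps in parallel for several operators $A_1,\dots,A_N$. In 2026, Promkam, Kheawborisut and Khuangsatung [12] combined parallel averaging with the inertia and self-adaptive step sizes of Shehu, Iyiola and Reich [15]. They proved weak convergence for monotone operators and strong convergence for strongly monotone ones. Both proofs use a point of $\bigcap_i\mathrm{VI}(C,A_i)$. The strong convergence theorem [12, Theorem 3.6] does not list this hypothesis, but its proof takes the $N$ individual solutions to be equal. An arbitrarily small perturbation of the data can separate them. We therefore ask:

> *Does the parallel method still converge when there is no common solution? If not, can a better step than (1.1) restore convergence?*

There is reason to expect a positive answer. Parallel projection methods converge weakly to a least-squares point of an inconsistent feasibility problem, whenever such a point exists [6]. Averages of resolvents behave similarly [2], and they are contractions for strongly monotone operators. The step (1.1) is an explicit approximation of the resolvent.

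The closest negative results known to us are the following. Gorbunov, Loizou and Gidel [7, Theorem 3.2] showed that an extragradient step can increase the distance between two points. Sanz-Serna and Zygalakis [14] proved a similar fact for a Runge–Kutta scheme on convex gradient systems. These results concern one step of a particular scheme. Charles and Rush [5] exhibited circular dynamics for federated averaging with nonconvex losses. Yoon and Loizou [18] proved divergence of same-sample stochastic extragradient when only the mean operator is required to be monotone. Here the iteration is deterministic and every operator is strongly monotone.

Our contributions are as follows. In (1)–(3), the operators are $\eta$-strongly monotone and $L$-Lipschitz with $\eta<L$, $\lambda$ is the initial step size, and $\mu$ is the parameter of the step size rule.

1. If $\lambda L\le\mu$, the iterates approach an explicit ball around the fixed point of the averaged resolvents (Theorem 3.4).
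2. For $C=H$, they converge if $\lambda$ is below an explicit number $\lambda^*<\eta/L^2$. If $\lambda^*<\lambda<\mu/\eta$, periodic orbits occur for some admissible parameters. If $\eta/L^2<\lambda<\mu/\eta$, nonconvergent orbits occur for all admissible inertia and relaxation parameters (Theorem 3.8).
3. If $C$ is a half-plane, then for every $\lambda<\mu/\eta$ there is a quadratic problem on which the method fails from every starting point (Theorem 3.9).
4. In an infinite-dimensional space, we consider all memoryless quasi-nonexpansive rules that combine finitely many operator values according to their inner products (Definition 3.10). Line searches and inner loops are allowed. The average of such a rule over two strongly monotone operators locally realizes arbitrary slow finite-dimensional dynamics near a rest point (Theorem 3.11). Hence no such rule restores convergence.

Section 2 collects the tools, and Section 3 contains the results. Section 4 gives two explicit examples, and Section 5 concludes.

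## 2. Preliminaries

**Definition 2.1.** For $0<\eta<L$, let $\mathcal F(\eta,L)$ be the class of operators $A:H\to H$ such that, for all $x,y\in H$,
$$\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|Ax-Ay\|\le L\|x-y\|.$$
For a Hilbert space $E$, let $\mathcal V_\varepsilon(E)$ be the set of $\varepsilon$-Lipschitz maps $V:E\to E$ with $V(0)=0$.

A complex Hilbert space is regarded as a real one by taking the real part of its inner product. In particular, $\mathbb R^2=\mathbb C$. Multiplication by $m\in\mathbb C$ belongs to $\mathcal F(\eta,L)$ when $\operatorname{Re}m\ge\eta$ and $|m|\le L$. We denote the normal cone of $C$ by $N_C$.

**Lemma 2.2.** ([1]) *If $A\in\mathcal F(\eta,L)$ and $\lambda>0$, then $(I+\lambda(A+N_C))^{-1}$ maps $H$ into $C$ and is $(1+\lambda\eta)^{-1}$-Lipschitz.*

**Lemma 2.3.** (Kirszbraun–Valentine [8]) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

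The next estimate is the standard one for (1.1); see [4].

**Lemma 2.4.** *If $A$ is $L$-Lipschitz, $p\in C$, and $y,z$ are given by (1.1), then*
$$\|z-p\|^2\le\|w-p\|^2-(1-\lambda^2L^2)\|w-y\|^2-2\lambda\langle Ay,y-p\rangle.$$

*Proof.* Since $p\in Q$, the projection inequality gives
$$\|z-p\|^2\le\|w-p\|^2-\|w-y\|^2-\|y-z\|^2+2\langle w-\lambda Ay-y,z-y\rangle-2\lambda\langle Ay,y-p\rangle.$$
Since $z\in Q$, the fourth term on the right is at most
$$2\lambda\langle Aw-Ay,z-y\rangle\le\lambda^2L^2\|w-y\|^2+\|z-y\|^2.\qquad\square$$

We will need to prescribe an operator independently near several points.

**Lemma 2.5.** *Let $y_1,\dots,y_k$ be distinct points and let $\kappa>0$. Let $B_0,\dots,B_k\in\mathcal F(\eta+\kappa,L-\kappa)$ satisfy $B_jy_j=B_0y_j$ for $1\le j\le k$. Then some $A\in\mathcal F(\eta,L)$ agrees with $B_j$ on the closed ball of radius $r_0$ about $y_j$, for each $j$. The radius $r_0>0$ depends only on $\kappa$, $L$ and the points.*

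*Proof.* Choose $R>0$ so that the closed balls of radius $R$ about the points are disjoint. Put $\nu=\kappa/(2L)$, $r_0=Re^{-1/\nu}$, and
$$\varphi_j(y)=\min\Big\{1,\max\Big\{0,\nu\log\frac R{\|y-y_j\|}\Big\}\Big\},\qquad A=B_0+\sum_j\varphi_j\,(B_j-B_0),$$
with $\varphi_j(y_j)=1$. Let $y,y'$ lie in the $j$th ball, at distances $s\ge s'$ from $y_j$. Then
$$\begin{aligned}Ay-Ay'={}&(1-\varphi_j(y))(B_0y-B_0y')+\varphi_j(y)(B_jy-B_jy')\\&+(\varphi_j(y)-\varphi_j(y'))(B_j-B_0)y'.\end{aligned}$$
The last term vanishes if $s'=0$. Otherwise its norm is at most $2L\nu s'\log(s/s')\le\kappa\|y-y'\|$. Thus both inequalities of Definition 2.1 hold within each ball. They also hold outside the open balls, where $A=B_0$. For general $y,y'$, cut the segment between them at the spheres and add the inequalities. $\square$

## 3. Main result

We keep the parameter conditions of [12] and drop the existence of a common solution.

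**Assumption 3.1.** The parameters satisfy the following conditions, in which case we call them *admissible*.

(a) $\{\theta_n\}\subset[0,1]$ is nondecreasing.

(b) $\{\alpha_n\}$ is nondecreasing, $\alpha_n\ge\alpha>0$ and $\sup_n\alpha_n<1/2$.

(c) $0<\underline\beta\le\beta_n\le\overline\beta<1$.

(d) The weights $a_1,\dots,a_N$ are positive and sum to one.

The following is the method of [12], with a common initial step size and without the stopping test.

**Algorithm 1** (Inertial parallel subgradient extragradient method).

**Initialization:** Take $\mu\in(0,1)$, $\lambda_1^i=\lambda>0$ for all $i$, and $x_0,x_1\in H$.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** For each $i$, obtain $y_n^i,z_n^i$ from (1.1) with the data $w_n,A_i,\lambda_n^i$. Put
$$z_n=\sum_ia_iz_n^i,\qquad\lambda_{n+1}^i=\min\Big\{\lambda_n^i,\frac{\mu\|w_n-y_n^i\|}{\|A_iw_n-A_iy_n^i\|}\Big\},$$
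where a fraction with zero denominator is read as $+\infty$.

**Step 3.** Put $u_n=\beta_nw_n+(1-\beta_n)z_n$ and $x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n$. Increase $n$ and return to Step 1.

**Remark 3.2.** For $L$-Lipschitz operators, each sequence $\{\lambda_n^i\}$ is nonincreasing and bounded below by $\min\{\lambda,\mu/L\}$. In particular, it is constant if $\lambda L\le\mu$. With $d_n=x_n-x_{n-1}$ and $\gamma_n=\alpha_n(1-\beta_n)$, Steps 1 and 3 give
$$d_{n+1}=\alpha_n\theta_nd_n+\gamma_n(z_n-w_n),\qquad\alpha(1-\overline\beta)\le\gamma_n\le\tfrac12.\tag{3.1}$$

**Lemma 3.3.** *Suppose that Steps 1 and 3 hold, with arbitrary points $z_n$.*

(i) *Let $K$ be a convex set containing $x_1,w_1$. If $w_n\in K$ always implies $u_n\in K$, then all $x_n,w_n$ lie in $K$.*

(ii) *Let $\phi:H\to[0,\infty)$ be convex. If $\phi(u_n)\le\rho\,\phi(w_n)+\epsilon_n$, where $0\le\rho<1$ and $0\le\epsilon_n\to0$, then $\phi(x_n)\to0$.*

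*Proof.* We have
$$x_{n+1}=x_n+\alpha_n(u_n-x_n),\qquad w_{n+1}=x_n+\alpha_n(1+\theta_{n+1})(u_n-x_n).$$
Both coefficients lie in $[\alpha,1)$, which proves (i). For (ii), the numbers $M_n=\max\{\phi(x_n),\phi(w_n)\}$ satisfy $M_{n+1}\le(1-\alpha(1-\rho))M_n+\epsilon_n$. $\square$

We first record what remains of the strong convergence theorem.

**Theorem 3.4.** *Let Assumption 3.1 hold, let $A_i\in\mathcal F(\eta,L)$, and suppose that $t:=\lambda L\le\mu$. Put $s=\lambda\eta$ and $J_i=(I+\lambda(A_i+N_C))^{-1}$, and let $q$ be the fixed point of $\sum_ia_iJ_i$. Then Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\|x_n-q\|^2\le\Delta:=\frac{t^2(1-t+2s)}{2s(1-t)^2}\sum_ia_i\|q-J_iq\|^2.$$
*Moreover, $\Delta=0$ exactly when a common solution exists.*

*Proof.* Put $p_i=J_iq$ and $v_i=q-p_i$. Since $v_i-\lambda A_ip_i\in N_C(p_i)$,
$$\lambda\langle A_iy_n^i,y_n^i-p_i\rangle\ge s\|y_n^i-p_i\|^2+\langle v_i,y_n^i-p_i\rangle.$$
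Write $e=w_n-q$ and $g=w_n-y_n^i-v_i$, so that $y_n^i-p_i=e-g$. Lemma 2.4 yields
$$\begin{aligned}\|z_n^i-p_i\|^2&\le\|e\|^2-\|g\|^2+t^2\|g+v_i\|^2-2s\|e-g\|^2\\&\le\|e\|^2-(1-t)\|g\|^2-2s\|e-g\|^2+\frac{t^2}{1-t}\|v_i\|^2\\&\le(1-\chi)\|e\|^2+\frac{t^2}{1-t}\|v_i\|^2,\end{aligned}$$
where $\chi=2s(1-t)/(1-t+2s)\in(0,1)$. As $\sum_ia_ip_i=q$, convexity gives
$$\|z_n-q\|^2\le(1-\chi)\|w_n-q\|^2+\chi\Delta.$$
Apply Lemma 3.3(ii) with $\phi(x)=\max\{\|x-q\|^2-\Delta,0\}$ and $\rho=1-(1-\overline\beta)\chi$. The last assertion follows from $\mathrm{Fix}(J_i)=\mathrm{VI}(C,A_i)$ and the uniqueness of $q$. $\square$

We next ask when the iterates converge. Let $C=H$, so that (1.1) becomes $z=w-\lambda A(w-\lambda Aw)$. For $\sigma\in(0,1]$, define
$$h_\sigma(\lambda)=2(\eta-\lambda L^2)-\sigma\lambda L^2(1-2\lambda\eta+\lambda^2L^2).\tag{3.2}$$
This function decreases in $\sigma$. It strictly decreases in $\lambda\ge0$, because $1-4\lambda\eta+3\lambda^2L^2\ge-1/3$. Its unique positive zero $\lambda^*(\sigma)$ lies in $(0,\eta/L^2)$ and tends to $\eta/L^2$ as $\sigma\to0$. Put
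$$\Omega=\{m\in\mathbb C:\operatorname{Re}m>\eta,\ |m|<L\},\qquad m_*=\eta+\mathrm i\sqrt{L^2-\eta^2}.$$
The reduction to complex numbers in the next proof is in the spirit of [13].

**Lemma 3.5.** *We have*
$$\max_{m,m'\in\overline\Omega}|1-\sigma\lambda m'(1-\lambda m)|^2=1-\sigma\lambda h_\sigma(\lambda).\tag{3.3}$$
*For every $A\in\mathcal F(\eta,L)$, this number bounds the squared Lipschitz constant of $I-\sigma\lambda A(I-\lambda A)$.*

*Proof.* The function in (3.3) is convex in each variable, so we may take $|m|=|m'|=L$. It then equals
$$1-2\sigma\lambda\operatorname{Re}m'+2\sigma\lambda^2\operatorname{Re}(mm')+\sigma^2\lambda^2L^2(1-2\lambda\operatorname{Re}m+\lambda^2L^2).$$
Every term is maximal at $m=m_*$, $m'=\overline{m_*}$. This proves (3.3).

Let $x\ne x'$, $y=x-\lambda Ax$ and $y'=x'-\lambda Ax'$. Divide the vectors $x-x'$, $Ax-Ax'$, $y-y'$, $Ay-Ay'$ by $\|x-x'\|$, and call the results $e,g,e',g'$. Choose $m\in\overline\Omega$ with $\operatorname{Re}m=\langle g,e\rangle$ and $|m|=\|g\|$. Then $\|e'\|=|1-\lambda m|$ and $\langle e',e\rangle=\operatorname{Re}(1-\lambda m)$.

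If $e'\ne0$, choose $m'\in\overline\Omega$ with $\operatorname{Re}m'=\langle g',e'\rangle/\|e'\|^2$ and $|m'|=\|g'\|/\|e'\|$. The components of $g'$ and $e$ orthogonal to $e'$ have norms $|\operatorname{Im}m'|\,\|e'\|$ and $\lambda|\operatorname{Im}m|/\|e'\|$. Hence, for a suitable sign of $\operatorname{Im}m'$,
$$\langle g',e\rangle\ge\operatorname{Re}m'\operatorname{Re}(1-\lambda m)-\lambda|\operatorname{Im}m'\operatorname{Im}m|=\operatorname{Re}\big(m'(1-\lambda m)\big).$$
Since $\|g'\|=|m'(1-\lambda m)|$, we obtain $\|e-\sigma\lambda g'\|\le|1-\sigma\lambda m'(1-\lambda m)|$. If $e'=0$, both sides equal one for every $m'$. $\square$

For a linear operator, the two stages use the same linear map. For a nonlinear operator with $Aw\neq0$, the multipliers $m$ and $m'$ can be prescribed independently. Let
$$Z=\{\lambda m'(1-\lambda m):m,m'\in\Omega,\ \lambda m\ne1\}.$$
This set is open, connected and invariant under conjugation.

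**Lemma 3.6.** *Let $C=H$ be a nonzero complex Hilbert space, $N=2$, $a_1=a_2=\frac12$ and $\lambda\eta<\mu$. Given $\zeta_1,\zeta_2\in Z$, there are $\varepsilon,r>0$ with the following property. For each $V\in\mathcal V_\varepsilon(H)$ there are $A_1,A_2\in\mathcal F(\eta,L)$ such that, whenever $\|w_n\|\le r$ and $\lambda_n^1=\lambda_n^2=\lambda$, Step 2 leaves the step sizes unchanged and gives*
$$z_n=w_n-\tfrac12(\zeta_1+\zeta_2)w_n+V(w_n).$$

*Proof.* Fix $\eta'\in(\eta,L)$ with $\lambda\eta'<\mu$, and unit vectors $e_1=-e_2$. For a given $i$, write $\zeta_i=\lambda m'(1-\lambda m)$, put $p=-\lambda e_i$, and define
$$B_0y=e_i+\eta'y,\qquad B_1y=e_i+my,\qquad B_2y=B_0p+m'(y-p)-\frac1\lambda V\Big(\frac{y-p}{1-\lambda m}\Big).$$
For small $\kappa$ and $\varepsilon$, these operators belong to $\mathcal F(\eta+\kappa,L-\kappa)$. Lemma 2.5 gives $A_i\in\mathcal F(\eta,L)$ equal to $B_1$ near $0$ and to $B_2$ near $p$, on balls independent of $V$. For small $\|w\|$, we get $y=w-\lambda A_iw=p+(1-\lambda m)w$ and
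$$w-\lambda A_iy=w-\zeta_iw+V(w)-\lambda(1-\lambda\eta')e_i.$$
The last terms cancel on averaging over $i$.

At $w=0$ we have $\lambda\|A_iw-A_iy\|=\lambda\eta'\|w-y\|<\mu\|w-y\|$. Since $A_i$ is $L$-Lipschitz, the inequality $\lambda\|A_iw-A_iy\|<\mu\|w-y\|$ persists on a ball independent of $V$. There the step size does not change. $\square$

**Lemma 3.7.** *For all $\varepsilon,r>0$ there is $V\in\mathcal V_\varepsilon(\mathbb R^2)$ with the following property. Suppose that Steps 1 and 3 hold with admissible parameters, and that $z_n=w_n+V(w_n)$ whenever $|w_n|\le r$. If $x_0=x_1$ and $0<|x_1|\le r$, then $|x_n|,|w_n|\le r$ for all $n$, and $\{x_n\}$ does not converge.*

*Proof.* Let $\nu=\min\{\varepsilon/8,1/10\}$ and $V(x)=\nu\,v(|x|/r)\,x$, where
$$v(s)=\begin{cases}1,&s\le1/3,\\ e^{\mathrm i\pi(3s-1)},&1/3\le s\le2/3,\\-1,&s\ge2/3.\end{cases}$$
Then $|V(x)|=\nu|x|$, and $V$ is $(1+2\pi)\nu$-Lipschitz. For $\sigma\in[0,1]$, the map $I+\sigma V$ preserves the closed disc of radius $r$. By Lemma 3.3(i), all $x_n,w_n$ lie in that disc.

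If $|d_n|\le2\nu|x_n|$, then (3.1) gives $|d_{n+1}|\le1.6\nu|x_n|$. Thus $|x_{n+1}|\ge0.84|x_n|$ and $|d_{n+1}|\le2\nu|x_{n+1}|$. Since $d_1=0$, induction yields
$$|d_n|\le0.2|x_n|,\qquad|x_n|^2\ge0.7^{\,n-1}|x_1|^2.\tag{3.4}$$

Suppose that $\{x_n\}$ converges. By (3.1), its limit is a zero of $V$, hence $0$. So $V(w_n)=\nu w_n$ for all $n\ge n_0$, for some $n_0$. Put $s_n=\langle d_n,x_n\rangle$ and $c=0.8\nu\alpha(1-\overline\beta)$. By (3.1) and (3.4),
$$s_{n+1}\ge\langle d_{n+1},x_n\rangle\ge\alpha_n\theta_ns_n+c|x_n|^2,\qquad n\ge n_0.\tag{3.5}$$
If $s_n<0$ for all $n\ge n_0$, then $|s_{n+1}|\le|s_n|/2$ and $c|x_n|^2\le|s_n|/2$. This gives $|x_n|^2=O(2^{-n})$, contrary to (3.4). Hence $s_n\ge0$ for some $n\ge n_0$. From that index on, (3.5) gives $\langle d_{n+1},x_n\rangle\ge0$, so $|x_n|$ is nondecreasing and positive. This contradicts $x_n\to0$. $\square$

**Theorem 3.8.** *Let $C=H$, $0<\eta<L$ and $\lambda^*=\lambda^*(1-\underline\beta)$.*

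(i) *If $\lambda<\lambda^*$, then Algorithm 1 converges strongly for all $A_1,\dots,A_N\in\mathcal F(\eta,L)$, all admissible parameters and all starting points.*

(ii) *If $\lambda^*<\lambda<\mu/\eta$, then there are $A_1,A_2\in\mathcal F(\eta,L)$ on $\mathbb R^2$ for which Algorithm 1 has a nonconstant periodic orbit. The weights are equal, and the parameters are constant and admissible with $\beta_n=\underline\beta$.*

(iii) *Let $\eta/L^2<\lambda<\mu/\eta$, $a_1=a_2=\frac12$ and $H=\mathbb C^d$. There are $\varepsilon,r>0$ such that each $V\in\mathcal V_\varepsilon(H)$ is realized by a pair in $\mathcal F(\eta,L)$: as long as $\|w_n\|\le r$, we have $z_n=w_n+V(w_n)$. In particular, a single pair on $\mathbb R^2$ has a bounded nonconvergent orbit for all admissible $\{\theta_n\},\{\alpha_n\},\{\beta_n\}$.*

*Proof.* (i) Put $F_n=\sum_ia_i\lambda_n^iA_i(I-\lambda_n^iA_i)$, so that $u_n=(I-(1-\beta_n)F_n)w_n$. By Lemma 3.5 and Remark 3.2, the maps $I-\sigma F_n$ with $1-\overline\beta\le\sigma\le1-\underline\beta$ are $\rho$-Lipschitz, where
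$$\rho^2=1-(1-\overline\beta)\min\{\lambda,\mu/L\}\,h_{1-\underline\beta}(\lambda)<1.$$
The step sizes converge, so $F_n\to F$ pointwise. The map $I-(1-\underline\beta)F$ is a contraction, and therefore $F$ has a unique zero $q$. Now $\|u_n-q\|\le\rho\|w_n-q\|+\|F_nq\|$ and $F_nq\to0$. Lemma 3.3(ii) gives $x_n\to q$.

(ii) The set $W=1-(1-\underline\beta)Z$ is open and connected. It contains a point of modulus less than one: take $m=m'=\eta'\in(\eta,L)$ with $\lambda\eta'<1$. By (3.3), it also contains a point of modulus greater than one. So it contains an arc of the unit circle, and hence a root of unity $\omega\ne1$. The number
$$\omega_\alpha=\frac{\omega(\omega-1+\alpha)}{\alpha(2\omega-1)}$$
tends to $\omega$ as $\alpha\to1/2$. Fix $\alpha<1/2$ such that $\omega_\alpha=1-(1-\underline\beta)\zeta$ for some $\zeta\in Z$.

Apply Lemma 3.6 with $\zeta_1=\zeta_2=\zeta$ and $V=0$. For $\theta_n=1$, $\alpha_n=\alpha$ and $\beta_n=\underline\beta$, the iteration reads
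$$x_{n+1}=(1-\alpha)x_n+\alpha\omega_\alpha(2x_n-x_{n-1})$$
as long as $|w_n|\le r$. If $0<|x_0|\le r/3$, the sequence $x_n=\omega^nx_0$ solves this recursion and satisfies $|w_n|\le r$.

(iii) We have $\operatorname{Re}(\overline{m_*}(1-\lambda m_*))=\eta-\lambda L^2<0$, so $Z$ contains a point with negative real part. It also contains the positive number $\lambda\eta'(1-\lambda\eta')$. Hence it contains a purely imaginary $\zeta$. Apply Lemma 3.6 with $\zeta_1=\zeta$ and $\zeta_2=\overline\zeta$, and then Lemma 3.7. $\square$

With constraints, the set $Q$ in (1.1) can jump as $w-\lambda Aw$ crosses the boundary of $C$. This removes the threshold altogether.

**Theorem 3.9.** *Let $C=\{(\xi,\tau)\in\mathbb R^2:\tau\le0\}$, $0<\eta<L$ and $0<\lambda<\mu/\eta$. Fix $N\ge2$ and the weights. There are gradients of quadratic functions $A_1,\dots,A_N\in\mathcal F(\eta,L)$ such that Algorithm 1 satisfies*
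$$\limsup_{n\to\infty}\|x_{n+1}-x_n\|>0$$
*for all admissible $\{\theta_n\},\{\alpha_n\},\{\beta_n\}$ and all starting points.*

*Proof.* Fix $s\in(\lambda\eta,\min\{\lambda L,\mu\})$. Put $a=a_1$ and $b=a/(2(1-a)(1-s))$, and define
$$\begin{aligned}\lambda A_1(\xi,\tau)&=\Big(s\xi+\varepsilon\tau+\frac1\varepsilon,\ \varepsilon\xi+s\tau\Big),\\ \lambda A_i(\xi,\tau)&=\Big(s\xi-\frac a{(1-a)\varepsilon},\ s\tau+b\Big),\qquad i\ge2.\end{aligned}$$
The linear parts are symmetric. For small $\varepsilon>0$, the operators belong to $\mathcal F(\eta,L)$ and $s+\varepsilon\le\mu$, so the step sizes are constant. Thus $z_n-w_n=D(w_n)$ for a fixed map $D=(D_1,D_2)$. We claim that $\|D\|>\varepsilon$ everywhere if $\varepsilon$ is small.

Suppose that $\|D(w)\|\le\varepsilon$ at $w=(\xi,\tau)$. Below, $K$ and the implied constants depend only on $s$ and $a$. The second coordinate of $w-\lambda A_1w$ is $\ell=(1-s)\tau-\varepsilon\xi$. With $\ell_-=\min\{\ell,0\}$,
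$$-\lambda A_1y^1=\Big(-s(1-s)\xi+\varepsilon(s\tau-\ell_-)-\frac{1-s}\varepsilon,\ \ 1-\varepsilon(1-s)\xi+\varepsilon^2\tau-s\ell_-\Big).$$
No projection changes the first coordinate, and the terms in $1/\varepsilon$ cancel on averaging. Hence $D_1=-s(1-s)\xi+a\varepsilon(s\tau-\ell_-)$, which gives $|\xi|\le K\varepsilon(1+|\tau|)$.

*Case 1: $\ell\le0$.* Then $\tau\le K\varepsilon^2$, so $(1-s)\tau<b$ and $Q=\mathbb R^2$ for every operator. Therefore
$$D_2=\frac a2-s(1-s)\tau+O\big(\varepsilon^2(1+|\tau|)\big)\ge\frac a4.$$

*Case 2: $\ell>0$.* Then $\tau\ge-K\varepsilon^2$. For $A_1$ we have $Q=C$, so its vertical displacement is at most $-\tau\le K\varepsilon^2$. For $i\ge2$, the vertical displacement equals $-s(1-s)\tau-(1-s)b$ if $(1-s)\tau\le b$. Otherwise it is at most $-\tau<-(1-s)b$. Therefore $D_2\le-a/2+K\varepsilon^2$.

Both cases contradict $\|D(w)\|\le\varepsilon$ for small $\varepsilon$, and the claim follows. By (3.1),
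$$\|d_{n+1}\|+\tfrac12\|d_n\|\ge\alpha(1-\overline\beta)\varepsilon,\qquad n\ge1.\qquad\square$$

We now turn to the second question. Let $C=H$ be infinite-dimensional, and normalize the Lipschitz constant to one.

**Definition 3.10.** A *finite evaluation rule* is a deterministic procedure of the following form. Given $A$ and $x$, it puts $y_1=x$ and $g_1=Ay_1$. Having obtained $g_1,\dots,g_j$, it either evaluates
$$g_{j+1}=Ay_{j+1},\qquad y_{j+1}=x-\sum_{l\le j}c_{j+1,l}\,g_l,$$
or stops and returns $T_Ax=x-\sum_{l\le j}b_lg_l$. The decision and the coefficients are arbitrary functions of the Gram matrix of $g_1,\dots,g_j$.

For every monotone $1$-Lipschitz operator $A$ that has a zero, we require that the procedure stops at every $x$, and that $T_A$ is quasi-nonexpansive with $\mathrm{Fix}(T_A)=A^{-1}(0)$.

No continuity is assumed, and the number of evaluations need not be bounded. Examples include the extragradient step with $\lambda<1$, its relaxations and finite iterates, and its versions with backtracking. Hybrid proximal extragradient steps [16], computed by fixed-point inner iterations with a relative error test, are also covered. A repeated evaluation point can be recognized from the Gram matrix, so we may assume that the points $y_j$ are distinct.

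**Algorithm 2** (Parallel method with a general rule). Follow Algorithm 1, with Step 2 replaced by $z_n=\sum_ia_iT_{A_i}w_n$.

If $T_A$ were the exact resolvent, Lemmas 2.2 and 3.3(ii) would give strong convergence for every strongly monotone Lipschitz family. The next theorem shows that every finite evaluation rule behaves differently. Its proof uses a resisting oracle, as in [11], and a separate complex multiplier at each stage, as in Runge–Kutta stability theory [3]. The main point is to vary the operator values while keeping their Gram matrix fixed, so that the rule cannot react.

**Theorem 3.11.** *Let $T$ be a finite evaluation rule on an infinite-dimensional Hilbert space $H$, and let $E\subset H$ be a finite-dimensional subspace. There are $\eta,\varepsilon,r>0$ such that, for every $V\in\mathcal V_\varepsilon(E)$, some $A_1,A_2\in\mathcal F(\eta,1)$ satisfy*
$$\tfrac12\big(T_{A_1}x+T_{A_2}x\big)=x+V(x),\qquad x\in E,\ \|x\|\le r.\tag{3.6}$$

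*Proof.* Add to $E$ an orthogonal copy of itself, and identify the sum with the complexification $P=E\oplus\mathrm iE$. Take an orthonormal sequence $e_1,e_2,\dots$ in $P^\perp$.

**Step 1. A run with linearly independent values.** Start the rule at $x=0$ and answer its $j$th query by
$$g_j=e_1+\frac{y_j}4+\sum_{l=2}^j2^{-l-2}\operatorname{dist}\big(y_j,\{y_1,\dots,y_{l-1}\}\big)e_l.$$
Whether the run is finite or infinite, these are the values at $y_j$ of
$$B_0y=e_1+\frac y4+\sum_{l\ge2}2^{-l-2}\operatorname{dist}\big(y,\{y_1,\dots,y_{l-1}\}\big)e_l,$$
where $l$ ranges over the indices of the queries. The sum is $\frac18$-Lipschitz. So $B_0\in\mathcal F(\frac18,\frac38)$ has a zero, and the rule stops after some number $k$ of evaluations.

By induction, $y_j\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$, while $g_j\in\operatorname{span}\{e_1,\dots,e_j\}$ has a nonzero $e_j$-coordinate. Thus $g_1,\dots,g_k$ form a basis of $H_0=\operatorname{span}\{e_1,\dots,e_k\}$. From now on, $y_j,g_j,c_{jl},b_j$ refer to this run, and $\Gamma$ is its Gram matrix.

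**Step 2. There are $j_0>l_0$ with $b_{j_0}c_{j_0l_0}\ne0$.** Suppose not. For $j\ge2$ we have $y_j\ne0$, so some $c_{jl}\ne0$, and hence $b_j=0$. The output is therefore $-b_1g_1$. Here $b_1\ne0$, because $0$ is not a zero of $B_0$.

Choose $\delta>0$ with $2b_1\delta<b_1^2$. By linear independence, there is $p_0\in H_0$ with
$$\langle g_j,y_j-p_0\rangle=2\|g_j-g_1\|^2+\delta,\qquad1\le j\le k.$$
Take a unit vector $e\perp H_0$. For $R\ge8$, put
$$p=p_0+Re,\qquad Sy=\frac{\langle g_1,y\rangle e-\langle e,y\rangle g_1}R.$$
Since $g_1=e_1$, the operator $S$ is skew with norm $1/R$. Define $B$ on $\{y_1,\dots,y_k,p\}$ by $By_j=g_j-Sy_j$ and $Bp=-Sp$. As $R\to\infty$, we have $By_j\to g_j$ and $Bp\to g_1$. Since $S$ is skew, for large $R$ we get
$$\langle By_j-Bp,y_j-p\rangle=\langle g_j,y_j-p_0\rangle\ge2\|By_j-Bp\|^2.$$
This says exactly that $B-\frac14I$ is $\frac14$-Lipschitz on the pair $\{y_j,p\}$. On each pair $\{y_j,y_l\}$, its Lipschitz constant is at most $\frac18+\frac1R\le\frac14$.

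By Lemma 2.3 applied to $B-\frac14I$, the map $B$ extends to a monotone $\frac12$-Lipschitz operator on $H$. Then $A=B+S$ is monotone and $1$-Lipschitz, with $Ay_j=g_j$ and $Ap=0$. Consequently $T_A0=-b_1g_1$. But $\langle g_1,p\rangle=-\delta$, so
$$\|T_A0-p\|^2-\|p\|^2=b_1^2-2b_1\delta>0.$$
This contradicts quasi-nonexpansiveness.

**Step 3. Choice of multipliers.** For $m\in\mathbb C^k$, define recursively
$$\xi_j=1-\sum_{l<j}c_{jl}m_l\xi_l,\qquad f(m)=\sum_jb_jm_j\xi_j.$$
Fix $\tau\in(0,\frac18]$ such that all $|\xi_j|\ge\frac12$ whenever all $|m_l|\le\tau$. If $m_{j_0}=\mathrm i\tau$, $m_{l_0}=\pm\mathrm i\tau$ and the other entries vanish, then
$$\operatorname{Re}f(m)=\pm b_{j_0}c_{j_0l_0}\tau^2.$$
By continuity, $\operatorname{Re}f$ takes both signs on the convex set $\{m:\operatorname{Re}m_l>0,\ |m_l|<\tau\text{ for all }l\}$. Fix $m$ in this set with $\operatorname{Re}f(m)=0$, and put $\eta=\frac13\min_l\operatorname{Re}m_l$.

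Let $M_j$ be the linear operator equal to $m_j$ on $P$ and to $\frac14$ on $P^\perp$. Then $M_j\in\mathcal F(3\eta,\frac14)$.

**Step 4. A family of runs with the same Gram matrix.** Let $\varepsilon,r\in(0,1]$ be small and let $V\in\mathcal V_\varepsilon(E)$. Below, $K$ denotes constants independent of $\varepsilon$, $r$ and $V$. For $x\in E$ with $\|x\|\le r$, define vectors of $P$ by
$$U_j(x)=m_j\xi_jx\quad(j\ne j_0),\qquad U_{j_0}(x)=m_{j_0}\xi_{j_0}x-\frac{V(x)}{b_{j_0}}.$$
Their real Gram matrix $W(x)$ vanishes at $0$ and is $Kr$-Lipschitz in $x$.

Let $G:\mathbb R^k\to H_0$ have columns $g_j$. Since $\Gamma$ is positive definite, for small $r$ we may define
$$G(x)=G\,\Gamma^{-1/2}(\Gamma-W(x))^{1/2}.$$
Its columns $G_j(x)$ lie in $H_0$, satisfy $G_j(0)=g_j$, and have Gram matrix $\Gamma-W(x)$. They are $Kr$-Lipschitz, because the matrix square root is smooth near $\Gamma$. Put
$$g_j(x)=G_j(x)+U_j(x),\qquad y_j(x)=x-\sum_{l<j}c_{jl}\,g_l(x).$$
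Since $H_0\perp P$, the vectors $g_j(x)$ have Gram matrix $\Gamma$ for every $x$.

**Step 5. One operator producing all these runs.** By the definition of $\xi_j$, the maps
$$x\mapsto y_j(x)-y_j-\xi_jx,\qquad x\mapsto g_j(x)-g_j-m_j\xi_jx$$
vanish at $0$ and are $K(\varepsilon+r)$-Lipschitz. For small $\varepsilon,r$, it follows that $\|y_j(x)-y_j(x')\|\ge\frac14\|x-x'\|$. Therefore
$$R_j(y_j(x)):=g_j(x)-g_j-M_j(y_j(x)-y_j)$$
defines a $K(\varepsilon+r)$-Lipschitz map on the range of $y_j(\cdot)$, with $R_j(y_j)=0$. Decrease $\varepsilon$ and $r$ until this constant is at most $\eta$, and extend $R_j$ to $H$ by Lemma 2.3. The operators
$$B_jy=g_j+M_j(y-y_j)+R_j(y),\qquad1\le j\le k,$$
belong to $\mathcal F(2\eta,1-\eta)$, and so does $B_0$. Also $B_jy_j=g_j=B_0y_j$.

Lemma 2.5 gives $A\in\mathcal F(\eta,1)$ equal to $B_j$ on a ball about $y_j$, whose radius does not depend on $\varepsilon$, $r$ or $V$. For small $r$, every $y_j(x)$ lies in the corresponding ball, and hence $Ay_j(x)=g_j(x)$.

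Now run the rule for $A$ at $x$. By induction on $j$, it sees the same Gram matrices as in Step 1, makes the same choices, and queries the points $y_j(x)$. It returns
$$T_Ax=x-\sum_jb_jG_j(x)-f(m)x+V(x).$$
The sum lies in $H_0$, and $f(m)x\in\mathrm iE$. Thus $P_ET_Ax=x+V(x)$.

Finally, let $\Sigma=2P_E-I$ be the reflection through $E$. Put $A_1=A$ and $A_2=\Sigma A\Sigma\in\mathcal F(\eta,1)$. The reflection preserves Gram matrices and fixes $x\in E$, so $T_{A_2}x=\Sigma T_Ax$. The average of the two outputs is $P_ET_Ax$, which proves (3.6). $\square$

**Corollary 3.12.** *For every finite evaluation rule $T$ on an infinite-dimensional Hilbert space, the following hold.*

(i) *There is a strongly monotone $1$-Lipschitz operator $A$ for which $T_A$ is not nonexpansive.*

(ii) *There are two strongly monotone $1$-Lipschitz operators and a starting point $x_0=x_1$ for which Algorithm 2, with equal weights, is bounded and nonconvergent for all admissible $\{\theta_n\},\{\alpha_n\},\{\beta_n\}$.*

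*Proof.* Let $E$ be a plane. For (i), take $V=\varepsilon I$ in (3.6). For (ii), take $V$ from Lemma 3.7. The iterates stay in $E$, so they do not even converge weakly. $\square$

**Remark 3.13.** Theorems 3.8(iii) and 3.11 also produce more complicated behavior. Let $X$ be a Lipschitz vector field on the space in question ($\mathbb C^d$ or $E$) with $X(0)=0$, and let $\Phi_h$ be its time-$h$ map. Take $\theta_n=0$, $\alpha_n=\alpha$ and $\beta_n=\beta$. For small $h$, the map
$$V=\frac{\Phi_h-I}{\alpha(1-\beta)}$$
belongs to $\mathcal V_\varepsilon$, and (3.1) becomes $x_{n+1}=\Phi_h(x_n)$ on the ball of radius $r$. Rescaling space does not change the Lipschitz constant of $X$. Hence the method can reproduce exactly, up to scale, the sampled flow on any compact invariant set of $X$, including a chaotic attractor.

## 4. Numerical examples

Both examples are computed exactly. We use the values $\mu=0.99$ and $\lambda=0.5$ from the experiments in [12], together with the sequences chosen there:
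$$\theta_n=0.9-\frac{0.9}{n+20},\qquad\alpha_n=0.49-\frac{0.49}{n+50},\qquad\beta_n=0.35+\frac{0.001n}{n+10}.$$

**Example 4.1.** Let $C=H$, $L=1$ and $\underline\beta=0.35$. By (3.2), $h_{0.65}(0.5)=2.325\,\eta-1.40625$. Theorem 3.8(i) guarantees convergence, with or without a common solution, if $\eta>75/124\approx0.605$. If $\eta<1/2$, Theorem 3.8(iii) gives a nonconvergent orbit for these very sequences. Thus any condition number $L/\eta>2$ allows failure.

**Example 4.2.** Let $C=\{(\xi,\tau):\tau\le0\}$, $a_1=a_2=\frac12$, and
$$A_1(\xi,\tau)=(\xi+4,\ \xi+\tau),\qquad A_2(\xi,\tau)=(\xi-4,\ \tau+2).$$
Both operators belong to $\mathcal F(\frac12,\frac{1+\sqrt5}2)$, so the step sizes are constant. The individual solutions are $(-4,0)$ and $(4,-2)$. Table 1 gives the result of Step 2 at $w=(0,\tau)$.

**Table 1.** One parallel step in Example 4.2.

| Range | $z^1$ | $z^2$ | Average |
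|---|---|---|---|
| $\tau\le0$ | $(-1,\frac34\tau+1)$ | $(1,\frac34\tau-\frac12)$ | $(0,\frac34\tau+\frac14)$ |
| $0<\tau\le2$ | $(-1,0)$ | $(1,\frac34\tau-\frac12)$ | $(0,\frac38\tau-\frac14)$ |

The averaged step preserves the segment $\{0\}\times[-\frac14,\frac14]$ and moves each of its points by at least $\frac14$. By Lemma 3.3(i) and (3.1), iterates started at $x_0=x_1$ in this segment remain there and never converge.

## 5. Conclusion

Without a common solution, the parallel subgradient extragradient method for strongly monotone operators with $\lambda L\le\mu$ approaches an explicit ball around the fixed point of the averaged resolvents, but it need not converge. In the range $\lambda<\mu/\eta$, the threshold for guaranteed convergence without constraints is the zero of the cubic (3.2). We have not treated the boundary value $\lambda=\lambda^*$. With a half-plane constraint, no step size in this range guarantees convergence.

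The failure is not specific to the extragradient step. By Theorem 3.11, it is shared by every finite evaluation rule. That theorem does not cover randomized rules or methods that keep a separate state for each operator between iterations.

## References

[1] H.H. Bauschke and P.L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, 2011.

[2] H.H. Bauschke, X. Wang and C.J.S. Wylie, *Fixed points of averages of resolvents: geometry and algorithms*, SIAM J. Optim., **22** (2012), 24–40.

[3] K. Burrage and J.C. Butcher, *Stability criteria for implicit Runge–Kutta methods*, SIAM J. Numer. Anal., **16** (1979), 46–57.

[4] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148** (2011), 318–335.

[5] Z. Charles and K. Rush, *Iterated vector fields and conservatism, with applications to federated learning*, arXiv:2109.03973.

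[6] P.L. Combettes, *Inconsistent signal feasibility problems: least-squares solutions in a product space*, IEEE Trans. Signal Process., **42** (1994), 2955–2966.

[7] E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, AISTATS, PMLR **151** (2022), arXiv:2110.04261.

[8] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108; F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67** (1945), 83–93.

[9] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon, **12** (1976), 747–756.

[10] K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik and Y. Malitsky, *Revisiting stochastic extragradient*, AISTATS, PMLR **108** (2020). (Convergence to a neighborhood, a stochastic counterpart of Theorem 3.4.)

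[11] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[12] R. Promkam, A. Kheawborisut and W. Khuangsatung, *A modified inertial parallel-type subgradient extragradient method for finding the common solution of variational inequality problems*, Nonlinear Funct. Anal. Appl., **31**(3) (2026), 769–804.

[13] E.K. Ryu, R. Hannah and W. Yin, *Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry*, Math. Program., **194** (2022), 569–619.

[14] J.M. Sanz-Serna and K.C. Zygalakis, *Contractivity of Runge–Kutta methods for convex gradient systems*, SIAM J. Numer. Anal., **58** (2020), 2079–2092.

[15] Y. Shehu, O.S. Iyiola and S. Reich, *A modified inertial subgradient extragradient method for solving variational inequalities*, Optim. Eng., **23** (2022), 421–449.

[16] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., **7** (1999), 323–345.

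[17] S. Suantai, P. Peeyada, D. Yambangwai and W. Cholamjiak, *A parallel-viscosity-type subgradient extragradient-line method for finding the common solution of variational inequality problems applied to image restoration problems*, Mathematics, **8**(2) (2020), 248.

[18] T. Yoon and N. Loizou, *On same-sample and independent-sample stochastic extragradient for monotone variational inequalities*, arXiv:2608.06182.
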